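\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\ReLU}{{\rm ReLU}}
\newcommand{\Cc}{C_{\rm c}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Global universality and the shape of the domain]
{Global universality of two-layer neural networks and the shape of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask on which unbounded sets $E\subset\R^n$ two-layer neural networks remain universal when the norm does not decay at infinity. Let $E$ be a closed set whose parallel cross-sections are convex and grow at most linearly. We prove that $k$-ReLU networks approximate all compactly supported continuous functions in every Banach lattice on $E$ if and only if $E$ contains no infinite flat strip. For every $1\le p<\infty$ and the customary activation functions, we also decide whether the networks are dense in $L^p(E)$. The answer depends only on the straight lines in $E$, and it need not be monotone in $p$. As applications we settle the $L^p$ problem for all convex sets and for all open cones with finitely many components. The main tool is a support theorem for the limited-angle Radon transform.
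\end{abstract}

\maketitle

\section{Introduction}

Our aim is to find out how the universality of two-layer neural networks depends on the shape of an unbounded domain in $\R^n$. For $k\in{\mathbb N}$ we write $\ReLU^k(s):=\max(0,s)^k$. Given a continuous activation function $\sigma:\R\to\R$, we put
\[
H_\sigma(\R^n):={\rm Span}\left(\{x\mapsto\sigma(a\cdot x+b)\,:\,a\in\R^n,\ b\in\R\}\right),
\]
and $H_\sigma(E)$ denotes the space of restrictions to $E\subset\R^n$. All function spaces and measures are real, and $|E|$ is the Lebesgue measure of $E$.

The shape of a compact domain plays no role \cite{Cybenko89,LLPS93}. Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS21,HIIS22} showed that it plays no role on the real line either. They approximate each element of $\Cc(\R)$ by compactly supported $k$-ReLU networks \cite[Lemma 2.3]{HIIS22}, and they deduce universality in Banach lattices over any open subset of $\R$. In higher dimensions, global theorems are known for norms that are finite on bounded continuous functions: for finite measures \cite{Hornik91}, for the uniform norm \cite{Ito92,vanNuland24}, and for decaying weights \cite{CST23,NeSc24}.

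For stronger norms, such as that of $L^p(E)$ with $|E|=\infty$, a difficulty appears as soon as $n\ge2$. A neuron is constant along hyperplanes, so the geometry of $E$ decides which networks have finite norm at all. From now on $n\ge2$ and $d:=n-1$. We call a closed set $E\subset\R^n$ \emph{sectionally convex} if, in suitable affine coordinates $x=(t,y)\in\R\times\R^d$, every section $E_t:=\{y:(t,y)\in E\}$ is convex or empty, and for some $M>0$
\begin{equation}\label{eq:growth}
E\subset\{(t,y)\,:\,|y|\le M(1+|t|)\}.
\end{equation}
Condition \eqref{eq:growth} says that no asymptotic direction of $E$ is parallel to the sections. The sections may move, turn, shrink and expand without any regularity. A \emph{strip} and an \emph{hourglass} are the images of
\[
\{(t,z)\in\R^2:|z|\le1\}
\quad\mbox{and}\quad
\{(t,z)\in\R^2:|z|\le1+|t|\},
\]
respectively, under an injective affine map $\R^2\to\R^n$.

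By a \emph{Banach lattice on $E$} we mean a Banach space $X$ of Borel functions on $E$, taken modulo the null sets of some Borel measure, such that $g\in X$ and $|f|\le|g|$ imply $f\in X$ and $\|f\|_X\le\|g\|_X$. We impose no condition on the behavior of the norm at infinity. The following is our main result.

\begin{theorem}[Universality on all Banach lattices]\label{thm:main}
Let $k\in{\mathbb N}$, and let $E\subset\R^n$ be sectionally convex. The following are equivalent.
\begin{enumerate}
\item[(i)] For every Banach lattice $X$ on $E$ that contains $\Cc(E)$,
\[
\overline{H_{\ReLU^k}(E)\cap\Cc(E)}^{\,\|\cdot\|_X}=\overline{\Cc(E)}^{\,\|\cdot\|_X}.
\]
\item[(ii)] For every $f\in\Cc(E)$ and every continuous $\varepsilon:E\to(0,\infty)$, there is $g\in H_{\ReLU^k}(E)$ with $|f(x)-g(x)|\le\varepsilon(x)$ for all $x\in E$.
\item[(iii)] $E$ contains no strip.
\end{enumerate}
\end{theorem}

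It is not hard to see that a strip is an obstruction. The point is that there is no other one. If $\eta\in\R^d$ and $|\eta|\le1/(2M)$, then \eqref{eq:growth} gives $|t+\eta\cdot y|\ge(|t|-1)/2$ on $E$, and so
\begin{equation}\label{eq:proper}
1+|x|\le C(1+|t+\eta\cdot y|)\qquad(x=(t,y)\in E).
\end{equation}
Thus $g(t+\eta\cdot y)$ belongs to $\Cc(E)$ whenever $g\in\Cc(\R)$. We call a signed Radon measure $\nu$ on $E$, of arbitrary growth, \emph{invisible} if there is $\delta\in(0,1/(2M)]$ such that
\begin{equation}\label{eq:invisible}
\int_E g(t+\eta\cdot y)\,d\nu(t,y)=0
\qquad(g\in\Cc(\R),\ |\eta|<\delta).
\end{equation}
In other words, the Radon transform of $\nu$ vanishes on all hyperplanes that are nearly parallel to the sections. Let $E^*$ be the union of all complete straight lines contained in $E$. Theorem \ref{thm:main} will follow by duality from the next result.

\begin{theorem}[Support theorem]\label{thm:support}
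Let $E\subset\R^n$ be sectionally convex.
\begin{enumerate}
\item Every invisible measure on $E$ is supported in $E^*$.
\item $E$ carries a nonzero invisible measure if and only if it contains a strip.
\end{enumerate}
\end{theorem}

To produce lines from an invisible measure, we continue the Laplace transforms of its sections to complex values $\tau$ of $t$. If $\tau$ is not real, then each point of $\C^d$ equals $\alpha\tau+\beta$ for exactly one real line $y=\alpha t+\beta$. The Hahn--Banach theorem supplies a point whose line lies in $E$. This use of duality is modeled on the work of Alexander and Wermer \cite{AlWe85} and S{\l}odkowski \cite{Slodkowski86} on polynomial hulls with convex fibers.

For $n=2$, part (1) is close to Helgason's range and support theorems \cite[Chapter I]{Helgason99}, with points and lines interchanged. Uniqueness theorems for supports in a proper convex cone are also known; see \cite{BoLi09} and the local support theorem in \cite{Strichartz82}. Lines in sets with convex sections are found under a different, purely geometric, hypothesis in the work of Khovanskii and Novikov \cite{KhNo03} on a conjecture of Arnold.

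We turn to Lebesgue spaces. The closest earlier result of which we know is the following one.

\begin{theorem}[Wang and Qu, \cite{WaQu22}]\label{thm:WQ}
Let $\sigma$ be a monotone sigmoid, ReLU, ELU, softplus or leaky ReLU. If $E=\R\times[0,1]^d$ and $2\le p<\infty$, then $H_\sigma(E)\cap L^p(E)$ is dense in $L^p(E)$. On the other hand, $H_\sigma(\R^2)$ contains no nonzero integrable function.
\end{theorem}

Our proofs do not use Theorem \ref{thm:WQ}. We say that a continuous function $\sigma$ is \emph{of sigmoidal type} if there are polynomials $P_+\ne P_-$ such that, for every $N$,
\begin{equation}\label{eq:type}
\sigma(s)-P_\pm(s)={\rm O}(|s|^{-N})\qquad(s\to\pm\infty).
\end{equation}
We then write $k:=\max(\deg P_+,\deg P_-)\ge0$. Examples are $\ReLU^k$, leaky ReLU, the logistic function, $\tanh$, softplus, ELU, GELU and swish. We abbreviate
\[
H^p_\sigma(E):=H_\sigma(E)\cap L^p(E).
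\]
The three cases below cover all sectionally convex sets.

\begin{theorem}[Universality on Lebesgue spaces]\label{thm:Lp}
Let $\sigma$ be of sigmoidal type, let $E\subset\R^n$ be sectionally convex, and let $1\le p<\infty$. The closure of $H^p_\sigma(E)$ contains every function in $L^p(E)$ that vanishes on $E^*$. Moreover:
\begin{enumerate}
\item If $|E^*|=0$, or if $E$ contains no strip, then $H^p_\sigma(E)$ is dense in $L^p(E)$.
\item If $|E^*|>0$ and $E$ contains an hourglass, then $H^p_\sigma(E)$ is not dense.
\item If $|E^*|>0$ and $E$ contains a strip but no hourglass, then the sections of $E^*$ have $d$-dimensional volume
\[
|E^*_t|=c\prod_{i=1}^l|t-t_i|^{e_i}
\]
with $c>0$, $l\ge0$, distinct $t_i\in\R$ and $e_i\in{\mathbb N}$. In this case $H^p_\sigma(E)$ is dense if and only if
\begin{equation}\label{eq:criterion}
p>1\quad\mbox{and}\quad
1+\sum_{i=1}^l\left\lfloor\frac{1+e_i}{p}\right\rfloor\ge\frac{1+e_1+\cdots+e_l}{p}.
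\end{equation}
\end{enumerate}
\end{theorem}

ReLU networks with two hidden layers are dense in $L^p(\R^n)$ \cite{WaQu22}. So Theorem \ref{thm:Lp} tells us on which of these domains a second hidden layer is indispensable. For convex sets we can identify the closure without assuming \eqref{eq:growth}.

\begin{theorem}[Convex sets]\label{thm:convex}
Let $\sigma$ be of sigmoidal type, let $1\le p<\infty$, and let $E\subset\R^n$ be closed and convex with nonempty interior.
\begin{enumerate}
\item If $E$ contains no line, then $H^p_\sigma(E)$ is dense in $L^p(E)$.
\item If $E=\R\times B$ in suitable coordinates, with $B$ compact, then $H^p_\sigma(E)$ is dense if and only if $p>1$. The closure of $H^1_{\ReLU^k}(E)$ consists of the $f\in L^1(E)$ for which $\int_\R f(t,y)\,dt$ agrees a.e.\ on $B$ with a polynomial of degree at most $k+1$.
\item In all other cases $H^p_\sigma(E)=\{0\}$.
\end{enumerate}
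\end{theorem}

Part (3) is a variant of the negative result of Wang and Qu. We can also treat two classes of sets whose sections need not be convex.

\begin{theorem}[Cones and plane sets]\label{thm:other}
Let $\sigma$ be of sigmoidal type, and let $1\le p<\infty$.
\begin{enumerate}
\item Let $\Gamma\subset\R^n\setminus\{0\}$ be a nonempty open cone with finitely many components. Then $H^p_\sigma(\Gamma)$ is dense in $L^p(\Gamma)$ if and only if some hyperplane through the origin meets $\overline\Gamma$ only at the origin.
\item Let $E\subset\R^2$ be a closed set satisfying \eqref{eq:growth}. Assume that no component of $\R^2\setminus E$ lies in the right-hand side of \eqref{eq:growth}. Then $H^1_\sigma(E)$ is dense in $L^1(E)$ if and only if $E$ contains no strip. For $p>1$, $H^p_\sigma(E)$ is dense in $L^p(E)$ if and only if $E$ contains no hourglass.
\end{enumerate}
\end{theorem}

\begin{remark}
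In the plane, density holds for every $p$ on $\{|y|\le|t|\}$, exactly for $p>1$ on $\{|y|\le1+|t|^{1/2}\}$, and for no $p$ on $\{|y|\le1+|t|\}$. In $\R^4$, consider
\[
E=\{(t,y)\,:\,|y_1|\le1,\ |y_2|\le|t|,\ |y_3|\le|t-1|\}.
\]
Its lines are $y=(s_1,s_2t,s_3(t-1))$ with $s\in[-1,1]^3$, so Theorem \ref{thm:Lp}(3) applies with $e_1=e_2=1$. The networks are dense in $L^p(E)$ exactly when $1<p\le2$ or $3\le p<\infty$.
\end{remark}

\begin{remark}
We do not classify arbitrary closed sets, and both of our hypotheses play a role. The set $\{|y|\le t^2\}\subset\R^2$ has convex sections and contains only one line. Yet by Lemma \ref{lem:cone} below, every network in its $L^p$ space satisfies $\partial_y^{k+1}f=0$. So \eqref{eq:growth} cannot be omitted from Theorem \ref{thm:Lp}. The hyperbola $y^2=1+t^2$ satisfies \eqref{eq:growth} and contains no line, but it carries the invisible measure
\[
f\mapsto\int_\R\{f(\sinh s,\cosh s)-f(\sinh s,-\cosh s)\}\,ds.
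\]
So the convexity of the sections cannot be omitted from Theorem \ref{thm:support}.
\end{remark}

\section{Proof of Theorem \ref{thm:support}}

Throughout this section $E$ is sectionally convex. Its sections are bounded, so every line in $E$ is the graph of an affine map $\ell(t)=\alpha t+\beta$ with $\alpha,\beta\in\R^d$. Let $\LL$ be the set of these maps. It is a compact convex subset of $\R^{2d}$, possibly empty. Hence $E^*$ is closed, and its sections $E^*_t=\{\ell(t):\ell\in\LL\}$ are convex. The dot product on $\C^d$ is bilinear, and $\|\cdot\|$ denotes the total variation of a measure.

We begin with the moments of the sections of an invisible measure.

\begin{lemma}\label{lem:moments}
Let $\nu$ be invisible. Then $d\nu(t,y)=d\nu_t(y)\,dt$, where $\nu_t$ is a finite signed measure on $E_t$ and $t\mapsto\|\nu_t\|$ is locally integrable. For every multi-index $\gamma$ there is a polynomial $m_\gamma$ of degree less than $|\gamma|$, with $m_0=0$, such that
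\begin{equation}\label{eq:moments}
\int y^\gamma\,d\nu_t(y)=m_\gamma(t)\qquad\mbox{for a.e.\ }t\in\R.
\end{equation}
Furthermore, with $C$ independent of $\gamma$,
\begin{equation}\label{eq:mbound}
|m_\gamma(\tau)|\le C^{|\gamma|+1}(1+|\tau|)^{|\gamma|}\qquad(\tau\in\C).
\end{equation}
\end{lemma}

\begin{proof}
Let $g\in\Cc^\infty(\R)$. By \eqref{eq:proper} the integrands in \eqref{eq:invisible} are supported in one compact subset of $E$. Differentiation at $\eta=0$ gives
\[
\int_E g^{(|\gamma|)}(t)\,y^\gamma\,d\nu(t,y)=0.
\]
Thus the image of $y^\gamma\nu$ under $(t,y)\mapsto t$ is $m_\gamma(t)\,dt$ for a polynomial $m_\gamma$ of degree less than $|\gamma|$.

If $Z\subset\R$ is a bounded Borel set of measure zero, then the restriction of $\nu$ to $Z\times\R^d$ annihilates every monomial $t^jy^\gamma$. It vanishes by the Weierstrass theorem. So the image of $|\nu|$ on the $t$-axis is absolutely continuous, and disintegration yields the measures $\nu_t$ and \eqref{eq:moments}.

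The Legendre polynomial of degree $i$ is bounded by $1$ on $[-1,1]$ and by $(1+2|\tau|)^i$ on $\C$. Expanding a polynomial $m$ of degree at most $j$ in Legendre polynomials, we get
\[
|m(\tau)|\le(j+1)^2(1+2|\tau|)^j\int_{-1}^1|m(t)|\,dt.
\]
Since $\int_{-1}^1|m_\gamma(t)|\,dt\le(2M)^{|\gamma|}|\nu|(\{|t|\le1\})$, we obtain \eqref{eq:mbound}.
\end{proof}

The next lemma produces the lines. Assume that all sections are nonempty, and set
\[
h(t,\xi):=\max_{y\in E_t}\xi\cdot y\qquad(t\in\R,\ \xi\in\R^d).
\]
This function is sublinear in $\xi$, and $|h(t,\xi)|\le M(1+|t|)|\xi|$. It is upper semicontinuous because $E$ is closed. Let ${\mathcal R}$ be the space of $\C^d$-valued rational functions that vanish at infinity and have no pole in the closed upper half-plane. For $\zeta\in{\mathcal R}$, the function $(1+|s|)|\zeta(s)|$ is bounded in that half-plane. For $\im\tau>0$, let $K_\tau(t):=\pi^{-1}\im\tau/|t-\tau|^2$ be the Poisson kernel, and define
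\begin{align*}
{\mathcal P}_\tau(\zeta)&:=\int_\R h(t,\re\zeta(t))K_\tau(t)\,dt&&(\zeta\in{\mathcal R}),\\
{\mathcal Q}_\tau(w)&:=\inf\{{\mathcal P}_\tau(\zeta):\zeta\in{\mathcal R},\ \zeta(\tau)=w\}&&(w\in\C^d).
\end{align*}

\begin{lemma}\label{lem:line}
Let $\im\tau>0$ and $\xi\in\R^d$. If ${\mathcal Q}_\tau(\xi)>-\infty$, then there is $\ell\in\LL$ such that ${\mathcal Q}_\tau(\xi)=\xi\cdot\ell(\re\tau)$.
\end{lemma}

\begin{proof}
The functional ${\mathcal P}_\tau$ is finite and sublinear, and evaluation at $\tau$ maps ${\mathcal R}$ onto $\C^d$. Hence ${\mathcal Q}_\tau:\C^d\to[-\infty,\infty)$ is subadditive and positively homogeneous. It is finite everywhere, since ${\mathcal Q}_\tau(\xi)\le{\mathcal Q}_\tau(w)+{\mathcal Q}_\tau(\xi-w)$. By the Hahn--Banach theorem there is $v\in\C^d$ with
\[
\re(v\cdot w)\le{\mathcal Q}_\tau(w)\quad(w\in\C^d),
\qquad
\re(v\cdot\xi)={\mathcal Q}_\tau(\xi).
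\]
Since $\tau$ is not real, we can write $v=\ell(\tau)$ with $\ell(t)=\alpha t+\beta$ and $\alpha,\beta\in\R^d$. Then ${\mathcal Q}_\tau(\xi)=\xi\cdot\ell(\re\tau)$. It remains to show that $\ell\in\LL$.

For $\zeta\in{\mathcal R}$, the function $\ell\cdot\zeta$ is bounded and holomorphic in the upper half-plane. Poisson's formula gives
\[
\int_\R\ell(t)\cdot\re\zeta(t)\,K_\tau(t)\,dt=\re(v\cdot\zeta(\tau))\le{\mathcal P}_\tau(\zeta).
\]
Let $t_0\in\R$, $\omega\in\R^d$ and $\varepsilon>0$. We choose
\[
\zeta(s)=\frac{i\,\omega}{\pi(s-t_0+i\varepsilon)},
\]
so that $\re\zeta(t)=K_{t_0+i\varepsilon}(t)\,\omega$ for real $t$. This yields
\[
\int_\R\{h(t,\omega)-\omega\cdot\ell(t)\}K_\tau(t)\,K_{t_0+i\varepsilon}(t)\,dt\ge0.
\]
The function $\{h(\cdot,\omega)-\omega\cdot\ell\}K_\tau$ is bounded and upper semicontinuous. Letting $\varepsilon\downarrow0$, we find $\omega\cdot\ell(t_0)\le h(t_0,\omega)$. This holds for all $\omega$, and $E_{t_0}$ is compact and convex. Thus $\ell(t_0)\in E_{t_0}$ for every $t_0$.
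\end{proof}

We also recall a classical fact. If $\rho$ is a compactly supported signed measure on $\R$, then
\begin{equation}\label{eq:PW}
\limsup_{R\to\infty}\frac1R\log\left|\int e^{Rs}\,d\rho(s)\right|<c
\quad\Longrightarrow\quad\supp\rho\subset(-\infty,c].
\end{equation}
Indeed, $e^{-cz}\int e^{zs}\,d\rho(s)$ is of exponential type and is bounded on the imaginary axis and on the positive real axis. By the Phragm\'en--Lindel\"of theorem it is bounded in the right half-plane, and the Paley--Wiener theorem applies.

\begin{proof}[Proof of Theorem \ref{thm:support}(1)]
Let $\nu$ be invisible. If some section is empty, then so are all nearby sections. In that case every $m_\gamma$ vanishes on an interval and hence identically, so $\nu=0$. We therefore assume that all sections are nonempty.

Fix $\xi\in\R^d$ and a multi-index $\gamma$. Put
\[
h^*(t):=\max_{\ell\in\LL}\xi\cdot\ell(t),
\]
which is continuous if $\LL\ne\emptyset$ and is understood to be $-\infty$ otherwise. By \eqref{eq:mbound},
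\[
F(\tau,w):=\sum_\kappa m_{\gamma+\kappa}(\tau)\frac{w^\kappa}{\kappa!}
\]
is entire on $\C\times\C^d$ and satisfies
\begin{equation}\label{eq:Fbound}
|F(\tau,w)|\le C(1+|\tau|)^{|\gamma|}\exp\{C(1+|\tau|)|w|\}.
\end{equation}
For real $t$ outside a null set that does not depend on $\gamma$,
\begin{equation}\label{eq:Laplace}
F(t,w)=\int e^{w\cdot y}y^\gamma\,d\nu_t(y)\qquad(w\in\C^d).
\end{equation}
We estimate
\[
U(\tau):=\limsup_{R\to\infty}\frac1R\log|F(\tau,R\xi)|.
\]

First let $\im\tau>0$, and take $\zeta\in{\mathcal R}$ with $\zeta(\tau)=\xi$. By \eqref{eq:Fbound}, the holomorphic function
\[
G_R(s):=(s+i)^{-|\gamma|}F(s,R\zeta(s))
\]
is bounded by $Ce^{CR}$ in the closed upper half-plane, with $C$ independent of $R$. Consequently,
\[
\frac1R\log|G_R(\tau)|\le\int_\R\frac1R\log|G_R(t)|\,K_\tau(t)\,dt.
\]
The functions $R^{-1}\log|G_R|$, $R\ge1$, are uniformly bounded from above. By \eqref{eq:Laplace}, their upper limit is at most $h(t,\re\zeta(t))$ for a.e.\ $t$. Fatou's lemma, applied along any sequence $R\to\infty$, gives $U(\tau)\le{\mathcal P}_\tau(\zeta)$. Hence $U(\tau)\le{\mathcal Q}_\tau(\xi)$, and Lemma \ref{lem:line} shows that
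\begin{equation}\label{eq:U}
U(\tau)\le h^*(\re\tau).
\end{equation}
Since $F$ has real coefficients, \eqref{eq:U} also holds for $\im\tau<0$.

Next let $t\in\R$ and $r>0$. We apply the sub-mean value inequality to $R^{-1}\log|F(\cdot,R\xi)|$ on the circle $|\tau-t|=r$. By \eqref{eq:Fbound}, \eqref{eq:U} and Fatou's lemma, $U(t)\le\max_{|s-t|\le r}h^*(s)$. Letting $r\downarrow0$, we obtain $U(t)\le h^*(t)$.

Finally, let $t$ satisfy \eqref{eq:Laplace}. Applying \eqref{eq:PW} to the image of $y^\gamma\nu_t$ under $y\mapsto\xi\cdot y$, we get
\[
\int_{\{\xi\cdot y>h^*(t)\}}y^\gamma\,d\nu_t(y)=0.
\]
Since $\gamma$ is arbitrary, $\nu_t$ vanishes on $\{\xi\cdot y>h^*(t)\}$. As $\xi$ varies, these open sets cover the complement of $E^*_t$. Thus $\supp\nu_t\subset E^*_t$ for a.e.\ $t$.
\end{proof}

We now look more closely at $\LL$, assuming that it is nonempty. Let $\ell_0(t)=\alpha_0t+\beta_0$ be a relative interior point of $\LL$. The shear $(t,y)\mapsto(t,y-\ell_0(t))$ preserves sectional convexity, the volumes of sections and the space $H_\sigma(\R^n)$. It also preserves invisibility, because $t+\eta\cdot(y-\ell_0(t))$ is an affine function of $t+\eta'\cdot y$ with $\eta'=\eta/(1-\eta\cdot\alpha_0)$. So we may and do assume that
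\begin{equation}\label{eq:normal}
\mbox{$\LL$ is a neighborhood of $0$ in $V:={\rm Span}(\LL)$.}
\end{equation}
For $u\in\R^d$, we denote the maps $t\mapsto u$ and $t\mapsto tu$ simply by $u$ and $tu$. Let $\pi_\tau:V+iV\to\C^d$ be evaluation at $\tau\in\C$.

\begin{lemma}\label{lem:geometry}
Assume \eqref{eq:normal}.
\begin{enumerate}
\item $E$ contains a strip if and only if $u\in V$ for some $u\ne0$.
\item $E$ contains an hourglass if and only if $u,tu\in V$ for some $u\ne0$.
\item If $E$ contains no hourglass, then $\pi_\tau$ is injective for all $\tau\in\C\setminus\R$, and hence for all but finitely many real $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Two parallel lines differ by a constant. Conversely, if $u\in V$, then the lines $bu$ with $|b|\le\varepsilon$ lie in $\LL$ for small $\varepsilon$, and they sweep out a strip.

(2) The plane of an hourglass in $E$ contains a line $\ell\in\LL$, so it has the form $\{(t,\ell(t)+zu):t,z\in\R\}$ with $u\ne0$. The hourglass contains an open set of lines of this plane. Thus $\ell+(at+b)u\in\LL$ for an open set of pairs $(a,b)$, and $u,tu\in V$. Conversely, if $u,tu\in V$, then the lines $(at+b)u$ with $|a|,|b|\le\varepsilon$ sweep out an hourglass in $E$.

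(3) Suppose that $0\ne v\in V+iV$ and $v(\tau)=0$, where $\tau\notin\R$. Then $v(t)=(t-\tau)w$ with $w\in\C^d\setminus\{0\}$. Replacing $v$ by $iv$ if necessary, we may assume that $u:=\re w\ne0$. For $s\in\R$ and $j\in\{0,1\}$, put
\[
v_{s,j}:=\re\left(\frac{s^j}{s-\tau}\,v\right)\in V.
\]
These elements form a bounded subset of $V$, and $v_{s,j}(s)=s^ju$. By \eqref{eq:normal} there is $\varepsilon>0$ such that all $\varepsilon v_{s,j}$ lie in $\LL$. Hence $\varepsilon s^ju\in E_s$ for every $s$. This means that $\varepsilon u$ and $\varepsilon tu$ belong to $\LL$, so $E$ contains an hourglass by (2). The last assertion follows because the minors of $\pi_\tau$ are polynomials in $\tau$.
\end{proof}

\begin{lemma}\label{lem:minorant}
Suppose that $E$ contains no hourglass and carries an invisible measure $\nu\ne0$. Then $E$ contains a strip, and there is a polynomial $m\ne0$ such that $|m(t)|\le\|\nu_t\|$ for a.e.\ $t$.
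\end{lemma}

\begin{proof}
By Theorem \ref{thm:support}(1), $\LL$ is nonempty, so we may assume \eqref{eq:normal}. We have $V\ne\{0\}$, since otherwise $\nu_t=m_0(t)\delta_0=0$. Identify $V$ with $\R^r$ and write $\pi_t=tA+B$ with $d\times r$ matrices $A$ and $B$.

For a.e.\ $t$, the map $\pi_t$ is injective and $\supp\nu_t\subset\pi_t(\LL)$. Then $\nu_t$ is the image under $\pi_t$ of a unique measure $\rho_t$ on $\LL$, and $\|\rho_t\|=\|\nu_t\|$. Since $\nu\ne0$, there is a monomial $Q$ on $\R^r$, of degree $j$ say, such that
\[
m(t):=\int_\LL Q\,d\rho_t
\]
does not vanish a.e. After multiplying $Q$ by a small constant, we have $|m(t)|\le\|\nu_t\|$.

Let $S$ be a complex $r\times d$ matrix with $\det(S\pi_t)\not\equiv0$. For a.e.\ $t$,
\begin{equation}\label{eq:rational}
m(t)=\int Q\bigl((S\pi_t)^{-1}Sy\bigr)\,d\nu_t(y)=\sum_{|\gamma|=j}c_\gamma(t)m_\gamma(t),
\end{equation}
where each $c_\gamma(t)$ is a homogeneous polynomial of degree $j$ in the entries of $(S\pi_t)^{-1}S$. For every nonreal $\tau$, Lemma \ref{lem:geometry}(3) allows us to choose $S$ with $S\pi_\tau=I$. So $m$ agrees a.e.\ with a rational function, and this function has no nonreal pole. It has no real pole either, because $\|\nu_t\|$ is locally integrable. Thus $m$ is a nonzero polynomial.

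If $E$ contained no strip, then $A$ would be injective by Lemma \ref{lem:geometry}(1). Choosing $S$ with $SA=I$, we would get $(S\pi_t)^{-1}={\rm O}(|t|^{-1})$ as $t\to\infty$. Since $\deg m_\gamma<j$, \eqref{eq:rational} would give $m(t)={\rm O}(|t|^{-1})$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}(2)]
Every hourglass contains a strip. So by Lemma \ref{lem:minorant}, a nonzero invisible measure forces $E$ to contain a strip. Conversely, if $\ell_1,\ell_2\in\LL$ are distinct and parallel, then the measure
\[
f\mapsto\int_\R\{f(t,\ell_1(t))-f(t,\ell_2(t))\}\,dt
\]
is nonzero and invisible.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We need two lemmas on networks. With later use in mind, we prove them for every $\sigma$ of sigmoidal type. The first is standard; for $\ReLU^k$ it is \cite[Lemma 2.3]{HIIS22}.

\begin{lemma}\label{lem:one}
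Let $g\in\Cc(\R)$ and $N\ge0$. There are $g_i\in H_\sigma(\R)$ such that
\[
\lim_{i\to\infty}\sup_{s\in\R}(1+|s|)^N|g_i(s)-g(s)|=0.
\]
If $\sigma=\ReLU^k$, then all $g_i$ can be supported in one compact interval.
\end{lemma}

\begin{proof}
Let $j=\deg(P_+-P_-)$. The operation $f\mapsto f(2\,\cdot)-2^qf$ multiplies $s^i$ by $2^i-2^q$. Applying it to $\sigma$ for $q=j+1,\ldots,k$, we obtain $\tilde\sigma\in H_\sigma(\R)$ which satisfies \eqref{eq:type} with polynomials of degree at most $j$, whose coefficients $c_\pm$ of $s^j$ are different. With $\Delta f:=f(\cdot+1)-f$, the function
\[
\psi:=\frac{\Delta^{j+1}\tilde\sigma}{j!\,(c_+-c_-)}\in H_\sigma(\R)
\]
is continuous and rapidly decreasing, and its integral is $1$. For $\sigma=\ReLU^k$ it has compact support.

Put $\psi_\varepsilon=\varepsilon^{-1}\psi(\cdot/\varepsilon)$ for $0<\varepsilon\le1$. Then $g*\psi_\varepsilon\to g$ uniformly, and $|g*\psi_\varepsilon(s)|\le C(\varepsilon/|s|)^{N+1}$ outside a fixed interval. So the convergence holds in the weighted norm. The translates of $\psi_\varepsilon$ depend continuously on the shift in this norm. Hence the Riemann sums of $g*\psi_\varepsilon$, which belong to $H_\sigma(\R)$, provide the functions $g_i$.
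\end{proof}

The second lemma shows how the integrals of a network along parallel lines are tied together.

\begin{lemma}\label{lem:parallel}
Let $f\in H_\sigma(\R^n)$ and $\theta\in\R^n$, and let $m\ne0$ be a polynomial on $\R$. There is a polynomial $J$ on $\R^n$ of degree at most $k+1+\deg m$ such that
\[
\int_\R m(t)f(x+t\theta)\,dt=J(x)
\]
for every $x$ at which the integral converges absolutely.
\end{lemma}

\begin{proof}
Let $\sigma_0$ be equal to $\sigma-P_+$ on $[0,\infty)$ and to $\sigma-P_-$ on $(-\infty,0)$. Let $a>0$, and put $\tilde m(s,b):=a^{-1}m((s-b)/a)$. As $T\to\infty$,
\begin{align*}
\int_{-T}^Tm(t)\sigma(at+b)\,dt
&=\int_0^{b+aT}\tilde m(s,b)P_+(s)\,ds+\int_{b-aT}^0\tilde m(s,b)P_-(s)\,ds\\
&\quad+\int_\R\tilde m(s,b)\sigma_0(s)\,ds+{\rm o}(1).
\end{align*}
Apart from the error term, this is a polynomial in $(T,b)$ of total degree at most $k+1+\deg m$. The same is true for $a<0$, by the substitution $t\mapsto-t$. For $a=0$ the integral is a polynomial in $T$ without constant term.

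Now let $f=\sum_ic_i\sigma(a_i\cdot{}+b_i)$, and use this with $a=a_i\cdot\theta$ and $b=a_i\cdot x+b_i$. For each $x$, the integral $\int_{-T}^Tm(t)f(x+t\theta)\,dt$ is a polynomial in $T$ plus ${\rm o}(1)$. The constant term $J(x)$ is a polynomial in $x$ of the required degree. If the integral has a finite limit as $T\to\infty$, then the limit must be $J(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(iii)$\Rightarrow$(i). Let $\Lambda\in X^*$ annihilate $H_{\ReLU^k}(E)\cap\Cc(E)$. If $0\le\chi\in\Cc(E)$ equals $1$ on the support of $f\in\Cc(E)$, then $\|f\|_X\le\|\chi\|_X\sup|f|$. Thus $\Lambda$ is given on $\Cc(E)$ by a Radon measure $\nu$.

Let $g\in\Cc(\R)$ and $|\eta|<1/(2M)$, and take $g_i$ from Lemma \ref{lem:one}. By \eqref{eq:proper}, the networks $g_i(t+\eta\cdot y)$ are supported in one compact subset of $E$, and they converge uniformly to $g(t+\eta\cdot y)$. Hence $\nu$ is invisible, and $\nu=0$ by Theorem \ref{thm:support}(2). The Hahn--Banach theorem gives (i).

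(i)$\Rightarrow$(ii). Take for $X$ the space of Borel functions with finite norm $\sup_E|f|/\varepsilon$.

(ii)$\Rightarrow$(iii). Suppose that $E$ contains the strip $\{x_0+t\theta+su:t\in\R,\ |s|\le1\}$. Choose a nonzero $\chi\in\Cc^\infty(-1,1)$, and set
\[
\Lambda(f):=\int_{-1}^1\chi^{(k+2)}(s)\int_\R f(x_0+t\theta+su)\,dt\,ds.
\]
There is $f\in\Cc(E)$ with $\Lambda(f)\ne0$. Let $\delta>0$, and let $g$ be as in (ii) for $\varepsilon(x)=\delta/(1+|x|^2)$. Then $g$ is integrable along each line of the strip, so $\Lambda(g)=0$ by Lemma \ref{lem:parallel}. It follows that $|\Lambda(f)|\le C\delta$ for every $\delta>0$, which is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:Lp}}

Collecting parallel neurons, we can write each $f\in H_\sigma(\R^n)$ as
\begin{equation}\label{eq:ridge}
f(x)=\sum_ig_i(\omega_i\cdot x),
\end{equation}
where the finitely many vectors $\omega_i\ne0$ are pairwise nonparallel. Each $g_i$ satisfies \eqref{eq:type} with two polynomials of degree at most $k$, which may be equal.

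\begin{lemma}\label{lem:cone}
Let $\Gamma\subset\R^n\setminus\{0\}$ be an open cone. Suppose that the function \eqref{eq:ridge} is in $L^p(\Gamma\cap\{|x|>R\})$ for some $R$ and some $1\le p<\infty$.
\begin{enumerate}
\item If $\omega_i^\perp$ meets $\Gamma$, then $g_i$ is a polynomial of degree at most $k$.
\item The function $f$ decreases rapidly on every closed cone in $\Gamma\cup\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $\theta\in\omega_i^\perp\cap\Gamma$ with $\omega_j\cdot\theta\ne0$ for all $j\ne i$. There is a polynomial $P$ of degree at most $k$ such that, for every $x\in\R^n$,
\[
f(x+r\theta)=g_i(\omega_i\cdot x)+P(x+r\theta)+{\rm o}(1)\qquad(r\to\infty).
\]
By Fubini's theorem, the left-hand side is $p$-integrable near $r=\infty$ for a.e.\ $x$. For such $x$ the polynomial $r\mapsto g_i(\omega_i\cdot x)+P(x+r\theta)$ vanishes identically. Setting $r=0$ and using continuity, we get $g_i(\omega_i\cdot x)=-P(x)$ for all $x$.

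(2) Let $\theta\in\Gamma$. By (1), $\omega_j\cdot\theta\ne0$ whenever $g_j$ is not a polynomial. So on a conical neighborhood of $\theta$, $f$ is a polynomial plus a rapidly decreasing function. The polynomial is $p$-integrable at infinity on an open cone, so it is zero. A compactness argument finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
Let $p'$ be the conjugate exponent. We call $\varphi\in L^{p'}(E)$ an \emph{annihilator} if $\int_Ef\varphi\,dx=0$ for all $f\in H^p_\sigma(E)$. Density holds exactly when every annihilator is zero.

By \eqref{eq:proper} and Lemma \ref{lem:one} with $N>n$, the function $g(t+\eta\cdot y)$ lies in the closure of $H^p_\sigma(E)$ for $g\in\Cc(\R)$ and $|\eta|<1/(2M)$. Therefore
\begin{equation}\label{eq:ann}
\mbox{$\varphi\,dx$ is invisible for every annihilator $\varphi$.}
\end{equation}
Only \eqref{eq:growth} was used here. The first assertion of the theorem and case (1) now follow from Theorem \ref{thm:support}.

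In the remaining cases $|E^*|>0$. We assume \eqref{eq:normal}, and we note that $\pi_t:V\to\R^d$ is surjective for infinitely many real $t$.

\smallskip
\emph{Case} (2). By Lemma \ref{lem:geometry}(2), there is $u\ne0$ with $u,tu\in V$. Choose $v_2,\ldots,v_d\in V$ such that the polynomial
\[
D(t):=\det(u,v_2(t),\ldots,v_d(t))
\]
is not zero. After rescaling, we may assume that $(at+b)u+\sum_js_jv_j\in\LL$ whenever $|a|,|b|,|s_j|\le2$. The map
\[
\Phi(t,z,s):=\Bigl(t,\ zu+\sum_{j=2}^ds_jv_j(t)\Bigr)
\]
sends $W:=\{|z|\le2(1+|t|)\}\times[-1,1]^{d-1}$ into $E$. It is injective where $D(t)\ne0$, and its Jacobian is $D(t)$. If $d=1$, the variable $s$ is absent.

Fix an integer $N>\max(n,k+1+\deg D)$ and $\chi\in\Cc^\infty(-1,1)$ with $\int\chi=1$. Put
\[
\Theta(t,z):=\int_\R\chi(a)\chi^{(N)}(z-at)\,da.
\]
This continuous function is supported in $\{|z|\le1+|t|\}$, and $\Theta(0,\cdot)=\chi^{(N)}\ne0$. Integration by parts in $a$ shows that $|\Theta(t,z)|\le C(1+|t|)^{-N}$. Define $\varphi$ a.e.\ by
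\[
\varphi(\Phi(t,z,s)):=\Theta(t,z)\sgn D(t)\qquad((t,z,s)\in W)
\]
and by $\varphi:=0$ outside $\Phi(W)$. Then $\varphi$ is a nonzero element of $L^1(E)\cap L^\infty(E)$.

Let $f\in H_\sigma(\R^n)$ be $p$-integrable on $E$. For fixed $s$ the map $\Phi(\cdot,\cdot,s)$ is affine, so $f_s:=f(\Phi(\cdot,\cdot,s))$ belongs to $H_\sigma(\R^2)$. We have
\[
\int_Ef\varphi\,dx=\int_{[-1,1]^{d-1}}\left(\iint_{\R^2}D(t)f_s(t,z)\Theta(t,z)\,dz\,dt\right)ds.
\]
Since $|D(t)|$ is bounded from below for large $|t|$, for a.e.\ $s$ the function $f_s$ is $p$-integrable at infinity on the cone $\{|z|<2|t|\}$. By Lemma \ref{lem:cone}(2), it then decreases rapidly on $\{|z|\le1+|t|\}$. So Fubini's theorem turns the inner integral into
\[
\iint_{\R^2}\chi(a)\chi^{(N)}(b)\left(\int_\R D(t)f_s(t,at+b)\,dt\right)db\,da.
\]
By Lemma \ref{lem:parallel}, the integral over $t$ is a polynomial in $b$ of degree less than $N$. Hence the whole expression vanishes, and $\varphi$ is a nonzero annihilator.

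\smallskip
\emph{Case} (3). By Lemma \ref{lem:geometry}(3), $\pi_t$ is bijective for some real $t$, so $\dim V=d$. By Lemma \ref{lem:geometry}(1), $V$ has a basis $v_1,\ldots,v_d$ in which $v_1=u$ is constant. We use it to identify $V$ with $\R^d$. The polynomial $D(t):=\det\pi_t$ has only real zeros, again by Lemma \ref{lem:geometry}(3). Since $|E^*_t|=|\LL|\,|D(t)|$, the volume has the stated form. We claim that a nonzero annihilator exists if and only if
\begin{equation}\label{eq:m}
m\,|D|^{-1/p}\in L^{p'}(\R)\quad\mbox{for some polynomial }m\ne0.
\end{equation}

Suppose that $0\ne\varphi\in L^{p'}(E)$ and that $\varphi\,dx$ is invisible. Then $\varphi$ vanishes a.e.\ outside $E^*$. By Lemma \ref{lem:minorant} and H\"older's inequality, there is a polynomial $m\ne0$ with
\begin{equation}\label{eq:Holder}
|m(t)|\le\int_{E^*_t}|\varphi(t,y)|\,dy\le|E^*_t|^{1/p}\|\varphi(t,\cdot)\|_{L^{p'}}
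\qquad\mbox{for a.e.\ }t.
\end{equation}
This gives \eqref{eq:m}, and by \eqref{eq:ann} it applies to every nonzero annihilator.

Conversely, assume \eqref{eq:m}. Let $N=k+2+\deg m$, and let $\psi\ne0$ be a smooth function supported in the interior of $\LL$. Define
\[
\varphi(t,\pi_ts):=\frac{m(t)}{|D(t)|}\,\partial_1^N\psi(s)\qquad(s\in\R^d,\ D(t)\ne0).
\]
Then $\|\varphi(t,\cdot)\|_{L^{p'}}$ is a positive constant times $|m(t)|\,|D(t)|^{-1/p}$, so $0\ne\varphi\in L^{p'}(E)$. For $f\in H^p_\sigma(E)$,
\[
\int_Ef\varphi\,dx=\int_\LL\int_\R\partial_1^N\psi(s)\,m(t)f(t,\pi_ts)\,dt\,ds,
\]
and the double integral converges absolutely by H\"older's inequality. If $s_2,\ldots,s_d$ are fixed, then changing $s_1$ translates the line $t\mapsto(t,\pi_ts)$ by a multiple of $(0,u)$. By Lemma \ref{lem:parallel}, $\int_\R m(t)f(t,\pi_ts)\,dt$ agrees with a polynomial in $s_1$ of degree less than $N$ wherever it converges absolutely. Integration in $s_1$ shows that $\varphi$ is an annihilator. This proves the claim.

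It remains to make \eqref{eq:m} explicit. If $p=1$, it holds with $m=D$. Let $p>1$, and let $n_i$ be the order of vanishing of $m$ at $t_i$. Integrability near $t_i$ means $n_i-e_i/p>-1/p'$, that is,
\[
n_i\ge\left\lfloor\frac{1+e_i}{p}\right\rfloor.
\]
Integrability at infinity means $\deg m-(e_1+\cdots+e_l)/p<-1/p'$, that is,
\[
1+\deg m<\frac{1+e_1+\cdots+e_l}{p}.
\]
A polynomial $m\ne0$ with these properties exists exactly when the second inequality in \eqref{eq:criterion} fails.
\end{proof}

\section{Proof of Theorems \ref{thm:convex} and \ref{thm:other}}

We will use the following observation. If $H^p_\sigma(E)$ is dense in $L^p(E)$, then the same holds for every measurable subset of $E$. Indeed, we can extend a given function by zero, approximate it on $E$, and restrict.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
(1) The recession cone of $E$ is a closed convex cone containing no line. Choose linear coordinates $(t,y)$ such that $t>0$ at all of its nonzero points. If \eqref{eq:growth} failed for every $M$, there would be points $x_j=(t_j,y_j)\in E$ with $|x_j|\to\infty$ and $t_j/|x_j|\to0$. A limit point of $x_j/|x_j|$ would be a recession direction with $t=0$, which is impossible. So $E$ is sectionally convex, and Theorem \ref{thm:Lp}(1) applies.

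(2) The first assertion is Theorem \ref{thm:Lp}(3) with $l=0$. For the second, let $\sigma=\ReLU^k$, and consider the bounded operator
\[
I:L^1(E)\to L^1(B),\qquad If(y):=\int_\R f(t,y)\,dt.
\]
Let $\Pi$ be the space of polynomials of degree at most $k+1$ on $B$. By Lemma \ref{lem:parallel}, the closure of $H^1_\sigma(E)$ lies in $I^{-1}(\Pi)$.

Let $\varphi\in L^\infty(E)$ be an annihilator. By \eqref{eq:ann} and Lemma \ref{lem:moments}, the moments of $\varphi(t,\cdot)$ are bounded polynomials in $t$, so they are constant. Thus $\varphi$ does not depend on $t$. It follows that the closure contains the kernel of $I$. Finally, if $b$ is an affine function on $\R^d$, then the network
\[
f(t,y)=\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}{j}\ReLU^k(t+jb(y))
\]
has compact support in $E$, and $If=k!\,b^{k+1}$. Such powers span $\Pi$. Hence the closure equals $I^{-1}(\Pi)$.

(3) Here $E=\R\times B$ in suitable coordinates, with $B$ closed, convex and unbounded. Let $u\ne0$ be a recession direction of $B$, and let $f\in H_\sigma(\R^n)$ be $p$-integrable on $E$. For a.e.\ $y\in B$, the network $(t,z)\mapsto f(t,y+zu)$ is $p$-integrable on the half-plane $\{z>0\}$. By Lemma \ref{lem:cone}(1), it is the sum of a polynomial and a function of $z$ alone. So it is a polynomial in $t$ for each $z$, and it must vanish for $z\ge0$. By continuity, $f=0$ on $E$.
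\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
(1) Suppose that the hyperplane $\{t=0\}$ meets $\overline\Gamma$ only at the origin. Then $\Gamma\subset\{|y|\le M|t|\}$ for some $M$. The latter set is sectionally convex. All of its lines pass through the origin, so it contains no strip. Theorem \ref{thm:Lp}(1) and the observation above give density.

Suppose that there is no such hyperplane. Let $\Gamma_1,\ldots,\Gamma_r$ be the components of $\Gamma$. For $\epsilon\in\{-1,1\}^r$, consider the convex cone
\[
S_\epsilon:=\{\omega\in\R^n:\epsilon_j\,\omega\cdot x\ge0\mbox{ for all }j\mbox{ and all }x\in\Gamma_j\}.
\]
An interior point $\omega$ of $S_\epsilon$ would satisfy $|\omega\cdot x|\ge c|x|$ on $\Gamma$ for some $c>0$, which we have excluded. Thus $S_\epsilon\subset\theta_\epsilon^\perp$ for some $\theta_\epsilon\ne0$. Every $\omega$ with $\omega^\perp\cap\Gamma=\emptyset$ lies in some $S_\epsilon$. By Lemma \ref{lem:cone}(1), every $f\in H^p_\sigma(\Gamma)$ therefore satisfies
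\[
\partial_1^{k+1}\prod_\epsilon\partial_{\theta_\epsilon}f=0
\]
in the sense of distributions. This equation passes to limits in $L^p(\Gamma)$, and no nonzero function in $\Cc^\infty(\Gamma)$ satisfies it. So density fails.

(2) By Theorem \ref{thm:Lp}, density fails on a plane strip for $p=1$, and on a plane hourglass for every $p$. By the observation above, it then fails on every larger set.

Conversely, let $\varphi\in L^{p'}(E)$ be a nonzero annihilator. By \eqref{eq:ann}, the measure $\nu=\varphi\,dx$ is invisible. Let $F$ be the set whose sections are the convex hulls of the sections of $\supp\nu$. It is closed and satisfies \eqref{eq:growth}, so it is sectionally convex. By Theorem \ref{thm:support}(1), $\supp\nu\subset F^*$. Since $F^*$ has convex sections, $F=F^*$. Hence
\[
F=\{(t,y):y_-(t)\le y\le y_+(t)\},
\]
where $y_-$ and $y_+$ are the minimum and the maximum of a compact family of affine functions. In particular they are continuous on $\R$. Their graphs lie in $\supp\nu\subset E$. A component of $\R^2\setminus E$ that met $F$ could not cross these graphs, so it would lie in $F$, contrary to our assumption. Thus $F\subset E$.

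By Theorem \ref{thm:support}(2), $F$ contains a strip. This settles the case $p=1$. Let $p>1$, and suppose that $F$ contains no hourglass. Since $d=1$, Lemma \ref{lem:geometry} shows that all lines in $F$ are parallel, so $|F_t|$ is constant. Then \eqref{eq:Holder}, applied to $F$, yields a nonzero polynomial in $L^{p'}(\R)$. This is impossible, because $p'<\infty$. Hence $F$, and with it $E$, contains an hourglass.
\end{proof}

\end{document}
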